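# ON ALMOST SURE CONVERGENCE OF KERNEL ESTIMATES WITH MATRIX BANDWIDTHS: A CHARACTERIZATION OF KERNELS OF GAUSSIAN TYPE

Claude

*Autonomous unpublished manuscript*

We study conditional empirical distribution functions built from a radial kernel and a decreasing sequence of bandwidth matrices. For the Gaussian kernel we prove almost sure convergence at almost every point, for every distribution, even if the matrices depend on the data and become arbitrarily eccentric. In dimension at least two this property characterizes the kernels with Gaussian decay, and it fails for every radial kernel with compact support. The main tool is a differentiation theorem for arbitrary measures along nested ellipsoids.

*AMS 2020 subject classifications.* Primary 60F15, 62G05; secondary 28A15, 42B25.

*Key words and phrases.* Conditional empirical distribution function, bandwidth matrix, Gaussian kernel, differentiation of measures, maximal inequality, Nadaraya–Watson estimator.

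## 0. Introduction and main results

This paper determines the radial kernels for which conditional empirical distribution functions converge under every distribution, when the amount of smoothing may depend on the direction. Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R^{d'}$. Denote by $\mu$ the law of $X$ and by $m(\cdot|x)$ the conditional law of $Y$ given $X=x$. Laws are identified with their distribution functions, and "almost all $x$" refers to $\mu$.

A *profile* is a nonincreasing function $k$ on $[0,\infty)$ with $k(0)=k(0+)=1$ and $k(\infty)=0$. Given invertible $d\times d$ matrices $H_n$, set

$$|u|_n=|H_n^{-1}u|,\qquad K_n(u)=k(|u|_n^2),$$

where $|\cdot|$ is the standard norm. With $0/0=0$, our estimate is

$$m_n(y|x)=\frac{\sum_{i=1}^n 1_{\{Y_i\le y\}}K_n(x-X_i)}{\sum_{i=1}^nK_n(x-X_i)}. \tag{1}$$

The usual requirements on the size of the bandwidth read

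$$\|H_n\|\to0\quad\text{and}\quad n|\det H_n|/\ln n\to\infty. \tag{2}$$

For scalar bandwidths $H_n=a_nI$ there is a pointwise theory that needs no assumption on $\mu$. It is due to Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984) for regression functions, and to Stute (1986) for conditional distribution functions. Kozek, Leslie and Schuster (1998) refined the moment conditions. This theory controls the bias through Besicovitch's differentiation theorem, which applies equally well to windows, Epanechnikov kernels and Gaussian kernels.

In practice each covariate receives its own bandwidth, or a full matrix is used [Ruppert and Wand (1994)]. A data-based choice may shrink one direction and hardly shrink another [Hall, Racine and Li (2004)]. The pointwise results known to us for such estimates impose regularity on the distribution. See Einmahl and Mason (2005) for data-based scalar bandwidths, and Schafgans and Zinde-Walsh (2026) for coordinatewise bandwidths without a design density.

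The obstacle is geometric. Besicovitch's covering theorem extends to nested boxes with fixed axes [de Guzmán (1975)], but not to nested ellipsoids. For averages over balls, moreover, a covering property of this kind is necessary [Preiss (1983), Le Donne and Rigot (2019), Aldaz (2021)].

Apart from (2), we shall only ask that the ellipsoids $\{|u|_n\le1\}$ decrease:

$$H_{n+1}H_{n+1}^{\mathsf T}\le H_nH_n^{\mathsf T},\quad\text{that is,}\quad |u|_n\le|u|_{n+1}\ \text{ for all }u. \tag{3}$$

Their axes may rotate and may shrink at unrelated rates. Call $k$ *of Gaussian type* if there are $t_0>0$ and $\theta>0$ such that

$$\theta\,k(s)\le k(s+t_0)\le\tfrac12k(s)\quad\text{for all }s\ge0. \tag{4}$$

The Gaussian profile $e^{-s}$ and finite mixtures of Gaussian profiles are of this type. Compactly supported kernels, Student kernels and the kernels $\exp(-|u|^\alpha)$ with $\alpha\ne2$ are not.

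**THEOREM 1.** *Let $k$ be of Gaussian type. Let the $H_n$ be random matrices, depending on the data in any way, which satisfy (2) and (3) with probability one. Then, for every distribution of $(X,Y)$ and almost all $x$,*

$$m_n(\cdot|x)\to m(\cdot|x)\quad\text{weakly, with probability one}. \tag{5}$$

*Furthermore, for almost all $x$, the distance $D_n(x)=\sup_y|m_n(y|x)-m(y|x)|$ tends to zero with probability one if and only if*

$$\text{every atom of a marginal of }m(\cdot|x)\text{ is an atom of the same marginal of }Y. \tag{6}$$

Condition (6) holds if $m(\cdot|x)$ has continuous marginals or if $Y$ is discrete. It is needed for scalar bandwidths too, and has to be added to Theorem 1 of Stute (1986). Indeed, if $Y=X$ is uniform on $[0,1]$, then $D_n(x)\ge\frac12$ almost surely.

The next result shows that no other profile can be admitted in Theorem 1. One fixed sequence of diagonal matrices excludes them all.

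**THEOREM 2.** *Let $d\ge2$ and*

$$H_n=\operatorname{diag}\bigl(1/\ln(n+1),\,n^{-1/d},\dots,n^{-1/d}\bigr),$$

*so that (2) and (3) hold. If the profile $k$ is not of Gaussian type, there are a bounded $X$ and a $\{0,1\}$-valued $Y=f(X)$ such that, for almost all $x$,*

$$\liminf_{n\to\infty}m_n(\{f(x)\}|x)=0\quad\text{with probability one}. \tag{7}$$

Since $m(\{f(x)\}|x)=1$, the error in (7) is as large as possible. Smoothness of the kernel does not prevent it. The design $\mu$ in the proof is of Cantor type.

Monotonicity cannot simply be dropped from Theorem 1. For coordinatewise bandwidths we can say exactly how much of it is required. A *chain* is a subset of $\mathbb Z^d$ that is totally ordered by the componentwise order.

**THEOREM 3.** *Let $k$ be of Gaussian type, and let $H_n=\operatorname{diag}(h_{n1},\dots,h_{nd})$ be nonrandom, with positive entries, and satisfy (2). Then (5) holds for every distribution and almost all $x$ if and only if*

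$$\bigl\{(\lfloor\log_2h_{n1}\rfloor,\dots,\lfloor\log_2h_{nd}\rfloor):n\ge1\bigr\} \tag{8}$$

*is a finite union of chains. Otherwise (7) occurs for some distribution.*

The same combinatorial condition appears in the work of Stokolos (1988) on the differentiation of Lebesgue integrals by rectangles in the plane.

The positive results rest on the following theorem. For a finite signed measure $\nu$ write $K_n\nu(x)=\int K_n(x-z)\,\nu(dz)$.

**THEOREM 4.** *Let $k$ be of Gaussian type, and let the $H_n$ be nonrandom and satisfy (3). There is a constant $C$, depending only on $k$ and $d$, such that for every probability measure $\mu$, every finite measure $\nu\ge0$ and every $\lambda>0$,*

$$\mu\Bigl\{x:\sup_n\frac{K_n\nu(x)}{K_n\mu(x)}>\lambda\Bigr\}\le\frac C\lambda\,\nu(\mathbb R^d). \tag{9}$$

*If also $\|H_n\|\to0$, then for every $f\in L^1(\mu)$*

$$\frac{K_n(f\mu)(x)}{K_n\mu(x)}\to f(x)\quad\text{for almost all }x. \tag{10}$$

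**REMARK.** For the Gaussian kernel the ratio in (10) is $\mathbb E(f(X)\mid X+Z_n=x)$, with $Z_n$ Gaussian and independent of $X$. Under (3) the $Z_n$ can be given independent increments, and then the ratio is a martingale when evaluated at the noisy point $X+Z_n$. Theorem 4 concerns its value at $X$ itself, which is the value the statistician needs.

## 1. A strong law for the regression estimate

Let $d'=1$ and $m(x)=\mathbb E(Y|X=x)$. The mean of (1) is the Nadaraya–Watson estimate

$$m_n(x)=\frac{\sum_{i=1}^nY_iK_n(x-X_i)}{\sum_{i=1}^nK_n(x-X_i)}.$$

Theorem 1 gives its convergence for bounded $Y$, and Theorem 2 shows that (4) is needed already for binary $Y$. For unbounded responses we have the following result.

**THEOREM 5.** *In addition to the assumptions of Theorem 1, suppose that for some $p>1$ we have $\mathbb E|Y|^p<\infty$ and*

$$n^{1-1/p}|\det H_n|/\ln n\to\infty\quad\text{with probability one}. \tag{11}$$

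*Then, for almost all $x$, $m_n(x)\to m(x)$ with probability one.*

For scalar bandwidths, (11) follows from the bandwidth condition in Theorem 3 of Stute (1986), taken with exponent $p$. Thus a Mahalanobis metric may be learned from the sample by any method, without a stronger moment assumption, as long as the updates respect (2), (3) and (11).

## 2. Lemmas and proofs

We first prove a covering lemma in which kernels take the place of sets. The selection rule is modelled on Besicovitch's. In potential theory, too, weak-type inequalities for ratios are obtained by bounding a potential in terms of its values at the sources; see Quinn and Verbitsky (2018). Our task is to obtain such a bound uniformly over all nested families of ellipsoids.

Through the proof of Theorem 5, $k$ is of Gaussian type. After rescaling $k$ and the $H_n$ we may take $t_0=1$, so that

$$\theta^{t+1}k(s)\le k(s+t)\le2^{1-t}k(s),\qquad s,t\ge0. \tag{12}$$

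In the next two lemmas $|\cdot|_1,\dots,|\cdot|_N$ are arbitrary Euclidean norms, with inner products $\langle\cdot,\cdot\rangle_i$, and $x_1,\dots,x_N$ are arbitrary points. Put

$$U(z)=\sum_{i=1}^Nk(|x_i-z|_i^2),\qquad B=\sup_zU(z),\qquad w_i=k(|x_i|_i^2).$$

Then $B\le N$ and $U(0)=\sum w_i$.

**LEMMA 6.** *For every $q\in\mathbb R^d$ and $t\ge1$,*

$$\sum\{w_i:\ |q|_i\le1,\ \langle x_i,q\rangle_i\ge t\}\le4^{1-t}B.$$

**PROOF.** For these $i$ we have $|x_i|_i^2\ge|x_i-q|_i^2+2t-1$. By (12), $w_i\le4^{1-t}k(|x_i-q|_i^2)$. Sum over $i$ and use $U(q)\le B$. □

The next lemma says that $U$ is far below its supremum at a point that is far from all the $x_i$. Moving toward $x_i$ increases the $i$th term, but the proper direction depends on the $i$th inner product. Nestedness allows us to control all these directions by Kolmogorov's dyadic chaining.

**LEMMA 7.** *Let $|\cdot|_0$ be a further Euclidean norm, and assume $|\cdot|_0\le|\cdot|_1\le\dots\le|\cdot|_N$. If $|x_i|_0\ge T$ for all $i$, then*

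$$U(0)\le\psi(T)B,\qquad\text{where }\psi(T)=64d\cdot4^{-T/(17\sqrt d)}.$$

**PROOF.** Put $\tau=T/(17\sqrt d)$. We may assume $\tau\ge1$, since otherwise $\psi(T)>1$. Use coordinates that are orthonormal for $|\cdot|_0$. Each $x_i$ satisfies $\ell(x_i)\ge17\tau$ for one of the $2d$ signed coordinate functionals $\ell$. Fix such an $\ell$. It suffices to prove

$$\sum\{w_i:\ \ell(x_i)\ge17\tau\}\le32\cdot4^{-\tau}B. \tag{13}$$

Let $e_i$ minimize $|\cdot|_i$ on the hyperplane $\{\ell=1\}$, and put $h_i=|e_i|_i^2$. Then $1\le h_1\le\dots\le h_N$. Since $e_i$ is orthogonal to $\ker\ell$ for the $i$th inner product,

$$\langle x,e_i\rangle_i=h_i\,\ell(x)\quad\text{for all }x. \tag{14}$$

For the same reason, whenever $i\le j\le j'$,

$$|e_{j'}-e_j|_i^2\le|e_{j'}-e_j|_j^2=|e_{j'}|_j^2-h_j\le h_{j'}-h_j. \tag{15}$$

Fix an integer $b\ge1$ and consider the indices $i$ with $\lfloor h_i\rfloor=b$. For $r\ge0$ let $i(r)$ be the largest $j$ with $\lfloor2^rh_j\rfloor=\lfloor2^rh_i\rfloor$. Then $i\le i(r+1)\le i(r)$. For large $r$ we have $h_{i(r)}=h_i$, and hence $e_{i(r)}=e_i$ by (15). Define

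$$q_{i0}=\frac{e_{i(0)}}{\sqrt{b+1}},\qquad q_{ir}=2^{(r-1)/2}\bigl(e_{i(r)}-e_{i(r-1)}\bigr),\quad r\ge1.$$

We have $|q_{ir}|_i\le1$ for all $r$. For $r=0$ this holds because $|e_{i(0)}|_i^2\le h_{i(0)}<b+1$, and for $r\ge1$ it follows from (15). The vector $q_{ir}$ depends on $i$ only through $\lfloor2^rh_i\rfloor$, so for given $b$ and $r$ it takes at most $2^r$ values.

If $\ell(x_i)\ge17\tau$, then (14) gives

$$17\tau b\le\langle x_i,e_i\rangle_i=\sqrt{b+1}\,\langle x_i,q_{i0}\rangle_i+\sum_{r\ge1}2^{-(r-1)/2}\langle x_i,q_{ir}\rangle_i.$$

Now $\sqrt{b+1}+\sum_{r\ge1}(r+1)2^{-(r-1)/2}<17\sqrt b$. Hence there is an $r\ge0$ with

$$\langle x_i,q_{ir}\rangle_i\ge(r+1)\tau\sqrt b.$$

Apply Lemma 6 to each possible value of $q_{ir}$. The left side of (13) is then at most

$$B\sum_{b\ge1}\sum_{r\ge0}2^r\,4^{1-(r+1)\tau\sqrt b}\le8B\sum_{b\ge1}4^{-\tau\sqrt b}\le8B\,4^{-\tau}\sum_{b\ge1}4^{1-\sqrt b}.$$

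The last series is less than $4$, which proves (13). □

We return to the norms $|\cdot|_n$ of a nonrandom sequence satisfying (3).

**LEMMA 8.** *Let $E\subset\mathbb R^d$ be bounded and nonempty, and let $x\mapsto n(x)$ be a map from $E$ to a finite set of indices. Let $|\cdot|_0$ be a Euclidean norm with $|\cdot|_0\le|\cdot|_{n(x)}$ for all $x\in E$, and write $\operatorname{dist}_0$ for its distance. Then there are $x_1,\dots,x_N\in E$ such that $U(z)=\sum_iK_{n(x_i)}(x_i-z)$ satisfies*

$$1_E(z)\le U(z)\le C_0\,\psi\bigl(\operatorname{dist}_0(z,E)\bigr),\qquad z\in\mathbb R^d. \tag{16}$$

*The constant $C_0$ depends only on $k$ and $d$.*

**PROOF.** Suppose $x_1,\dots,x_{j-1}$ have been chosen. Among the $x\in E$ with $\sum_{i<j}K_{n(x_i)}(x_i-x)<1$, let $x_j$ be one with the least $n(x)$. Since $k>0$ and $E$ is bounded, the summands have a common positive lower bound on $E$. So the procedure stops after some number $N$ of steps, and then $U\ge1$ on $E$.

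Relabel $|\cdot|_{n(x_i)}$ as $|\cdot|_i$. These norms increase with $i$, and

$$\sum_{i\le j}k(|x_i-x_j|_i^2)\le2\quad\text{for every }j. \tag{17}$$

By Lemma 7 and translation, it remains to bound $B=\sup U$ by a constant. Fix $T>0$ with $\psi(T)\le\frac14$. We estimate $U$ at an arbitrary point, which we move to the origin.

Let $i_0$ be the largest $i$ such that $|x_j|_i\le T$ for some $j\ge i$, and put $i_0=0$ if there is no such $i$. All $j>i_0$ satisfy $|x_j|_{i_0+1}>T$. Apply Lemma 7 to these points, with $|\cdot|_{i_0+1}$ in the role of $|\cdot|_0$. This gives

$$\sum_{i>i_0}w_i\le B/4.$$

If $i_0\ge1$, choose $j\ge i_0$ with $|x_j|_{i_0}\le T$ and put $q=x_j$. Then $|q|_i\le T$ for all $i\le i_0$. By Lemma 6, applied to $-q/T$, the indices $i\le i_0$ with $\langle x_i,q\rangle_i\le-2T$ contribute at most $B/4$ to $U(0)$. For the other $i\le i_0$,

$$|x_i-q|_i^2\le|x_i|_i^2+4T+T^2,$$

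so that $w_i\le\theta^{-(T+2)^2}k(|x_i-q|_i^2)$ by (12). By (17) these indices contribute at most $2\theta^{-(T+2)^2}$.

We have shown that $U\le B/2+2\theta^{-(T+2)^2}$ everywhere. As $B$ is finite, it follows that $B\le4\theta^{-(T+2)^2}$. □

**PROOF OF THEOREM 4.** Let $G$ be a nonempty Borel set, let $l\ge1$, and let $|\cdot|_0\le|\cdot|_n$ for all $n\ge l$. For $R\ge l$ let $E$ be the set of $x\in G$ with $|x|\le R$ for which $K_n\nu(x)>\lambda K_n\mu(x)$ for some $n=n(x)\in[l,R]$. If $E$ is nonempty, Lemma 8 yields

$$\mu(E)\le\int U\,d\mu=\sum_iK_{n(x_i)}\mu(x_i)\le\frac1\lambda\sum_iK_{n(x_i)}\nu(x_i)=\frac1\lambda\int U\,d\nu.$$

Using (16) and letting $R\to\infty$, we obtain

$$\mu\Bigl\{x\in G:\sup_{n\ge l}\frac{K_n\nu(x)}{K_n\mu(x)}>\lambda\Bigr\}\le\frac{C_0}\lambda\int\psi\bigl(\operatorname{dist}_0(z,G)\bigr)\,\nu(dz). \tag{18}$$

The case $G=\mathbb R^d$, $l=1$ is (9).

Now assume $\|H_n\|\to0$. Take $|u|_0=|u|/\sup_{n\ge l}\|H_n\|$ and let $l\to\infty$. If $G$ is closed and $\nu(G)=0$, the right side of (18) tends to zero by dominated convergence. Therefore

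$$K_n\nu/K_n\mu\to0\quad\text{almost everywhere on }G. \tag{19}$$

Let $a$ and $\varepsilon>0$ be rational, and let $G$ be a closed subset of $\{|f-a|\le\varepsilon\}$. Apply (19) to $\nu=|f-a|1_{G^c}\,\mu$. It follows that

$$\limsup_n\bigl|K_n(f\mu)/K_n\mu-f\bigr|\le2\varepsilon$$

almost everywhere on $G$. By inner regularity this holds almost everywhere on $\{|f-a|\le\varepsilon\}$. Varying $a$ and $\varepsilon$ proves (10). □

For the stochastic error we use the relative deviation inequalities of Vapnik and Chervonenkis; see Theorem 5.1 in Boucheron, Bousquet and Lugosi (2005). Let $P$ be the law of $(X,Y)$, let $P_n$ be the empirical law, and let $\mathcal A$ be a class of sets with shatter coefficients $S(n)$. Then, with probability at least $1-2\delta$, all $A\in\mathcal A$ satisfy

$$P(A)-P_n(A)\le\sqrt{\beta P(A)},\qquad P_n(A)-P(A)\le\sqrt{\beta P_n(A)}, \tag{20}$$

where $\beta=4n^{-1}\ln(4S(2n)/\delta)$. For $J\subset\mathbb R^{d'}$ write $g_J(x)=m(J|x)$.

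**LEMMA 9.** *There is a constant $c=c(d,d')$ such that, with $\beta_n=c\ln n/n$, the following holds with probability one for all large $n$. For every matrix $H_n$, every $x$ and every product of intervals $J$,*

$$\Bigl|\frac1n\sum_{i=1}^nK_n(x-X_i)1_J(Y_i)-K_n(g_J\mu)(x)\Bigr|\le\sqrt{\beta_nK_n(g_J\mu)(x)}+\beta_n. \tag{21}$$

**PROOF.** Let $\mathcal A$ consist of the sets $F\times J$, with $F$ an open or closed ellipsoid. This is a Vapnik–Chervonenkis class, so $S(n)$ grows at most polynomially. Take $\delta=n^{-2}$ in (20). By the Borel–Cantelli lemma, almost surely for large $n$,

$$|P_n(A)-P(A)|\le\sqrt{\beta_nP(A)}+\beta_n\quad\text{for all }A\in\mathcal A.$$

Put $F=\{z:K_n(x-z)>t\}$, integrate over $0<t<1$, and use Jensen's inequality. □

**PROOF OF THEOREM 1.** Let $Q$ be the countable set consisting of the rationals, $\pm\infty$ and the atoms of the marginals of $Y$. Let $\mathcal J$ be the countable class of products of open or closed left half-lines with endpoints in $Q$.

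Fix an outcome for which (2), (3) and the conclusion of Lemma 9 hold. The $H_n$ now form a fixed sequence, to which Theorem 4 applies. Let $\nu$ be Lebesgue measure on the ball about $0$ of radius $R+\sup_n\|H_n\|$. For $|x|\le R$ we have $K_n\nu(x)\ge c'|\det H_n|$, with $c'=c'(k,d)>0$. As $R$ is arbitrary, (9) implies

$$\inf_n\frac{K_n\mu(x)}{|\det H_n|}>0\quad\text{for almost all }x. \tag{22}$$

For such $x$, (2) gives $\beta_n/K_n\mu(x)\to0$. Divide (21) by $K_n\mu(x)$, once for $J$ and once for $\mathbb R^{d'}$, and apply (10). We find that, for almost all $x$,

$$m_n(J|x)\to m(J|x)\quad\text{for all }J\in\mathcal J. \tag{23}$$

The statement (23) is jointly measurable in $x$ and the outcome. By Fubini's theorem, for almost all $x$ it holds with probability one. Since $Q$ is dense, this proves (5).

Assume (6) and let $\varepsilon>0$. In each coordinate there is a finite grid $-\infty=y_0<\dots<y_L=\infty$ in $Q$ whose open gaps have mass at most $\varepsilon$ under that marginal of $m(\cdot|x)$. Every orthant $(-\infty,y]$ then lies between two members of a fixed finite subclass of $\mathcal J$ whose $m(\cdot|x)$-masses differ by at most $d'\varepsilon$. So (23) gives $\limsup D_n(x)\le d'\varepsilon$.

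If (6) fails, some marginal of $m(\cdot|x)$ has an atom, of mass $\alpha>0$, which almost surely no observation hits. Then $D_n(x)\ge\alpha/2$ for all $n$. □

**REMARK.** The bandwidths need not shrink in irrelevant directions. If $m(\cdot|x)$ depends on $x$ only through $\Pi x$, for some matrix $\Pi$, then $\|\Pi H_n\|\to0$ may replace $\|H_n\|\to0$. In the proof of (10), take for $G$ the inverse image under $\Pi$ of a closed set, put $|\cdot|_0=|\cdot|_l$, and use $|\Pi u|\le\|\Pi H_l\|\,|u|_l$.

**PROOF OF THEOREM 5.** We may assume $Y\ge0$. Put $M_n=n^{1/p}$ and $f_M(x)=\mathbb E(Y\wedge M|X=x)$. Since $\mathbb EY^p<\infty$, almost surely $\max_{i\le n}Y_i\le M_n$ for large $n$. Fix an outcome as in the preceding proof for which this and (11) hold as well.

Integrate (21) with $J=(y,\infty)$ over $0<y<M_n$. The Cauchy–Schwarz inequality gives

$$\Bigl|\frac1n\sum_{i=1}^nY_iK_n(x-X_i)-K_n(f_{M_n}\mu)(x)\Bigr|\le\sqrt{M_n\beta_nK_n(m\mu)(x)}+M_n\beta_n.$$

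By (10), (11) and (22), the right side is $o(K_n\mu(x))$ for almost all $x$. For each integer $M$ we eventually have $f_M\le f_{M_n}\le m$. Applying (10) to $f_M$ and to $m$, and letting $M\to\infty$, we get $K_n(f_{M_n}\mu)/K_n\mu\to m$ almost everywhere. Finally, $n^{-1}\sum_iK_n(x-X_i)\sim K_n\mu(x)$ by (21) and (22). Fubini's theorem completes the proof. □

We turn to the negative results, and $k$ is again an arbitrary profile. The next lemma stacks finite configurations in which a point of small mass outweighs all the others. This pattern goes back to Preiss (1983); see also Pestov (2026).

**LEMMA 10.** *Let the $H_n$ be nonrandom, with $\|H_n\|\to0$. Suppose that for every $\eta>0$ there is a $v\in(0,1]$ with the following property. For all $l\ge1$ and $\rho>0$ there exist a finite nonempty set $S\subset\{0<|x|\le\rho\}$, indices $n(x)\ge l$, numbers $v(x)\ge v$ and a $\delta>0$ such that, for every $x\in S$,*

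$$\inf_{|u|\le\delta}K_{n(x)}(x+u)\ge v(x),\qquad\frac1{\#S}\sum_{y\in S}\sup_{|u|\le\delta}K_{n(x)}(x-y+u)\le\eta\,v(x). \tag{24}$$

*Then (7) holds, at almost all $x$, for some bounded $X$ and some $\{0,1\}$-valued $Y=f(X)$.*

**PROOF.** We construct independent random vectors $\xi_1,\xi_2,\dots$, each taking finitely many values. Put $\varepsilon_1=\frac14$ and $\delta_0=1$. At stage $j$ let $\pi_{j-1}$ be the least probability of a value of $(\xi_1,\dots,\xi_{j-1})$, with $\pi_0=1$. Let $v_j$ correspond to $\eta=\varepsilon_j^2$. Choose $l_j$ so large that $l_j\pi_{j-1}\varepsilon_j\ge16j$ and

$$K_n(u)\le\pi_{j-1}\varepsilon_j^2v_j\quad\text{for }n\ge l_j,\ |u|\ge\delta_{j-1}. \tag{25}$$

Apply the hypothesis with $l=l_j$ and $\rho=2^{-j}\delta_{j-1}$ to obtain $S_j$ and $\delta_j$. Decrease $\delta_j$ so that $\delta_j\le\delta_{j-1}$ and the points of $S_j\cup\{0\}$ are at least $2\delta_j$ apart. Let $\xi_j=0$ with probability $\varepsilon_j$, and let $\xi_j$ be uniform on $S_j$ otherwise. Finally put $\varepsilon_{j+1}=\varepsilon_jv_j/4$. Then $\varepsilon_j\le4^{-j}$ and $\sum_{i>j}\varepsilon_i\le\varepsilon_jv_j$.

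Let $X=\sum_j\xi_j$, and call the $\xi_j$ its digits. Two possible values of $\sum_{i>j}\xi_i$ differ by at most $\delta_j$. Hence two values of $X$ whose digits first differ at place $j$ are at least $\delta_j$ apart. In particular, $X$ determines its digits. Almost surely only finitely many digits vanish, and we let $Y=f(X)$ be the parity of their number.

Fix $x=\sum x_j$ with finitely many zero digits, and let $j$ lie beyond the last of them. Write $n=n(x_j)$ and $v=v(x_j)$. Let $A$ be the event that the first $j-1$ digits of $X$ and $x$ agree, and put $\pi=\mathbb P(A)\ge\pi_{j-1}$.

The event $\{Y=f(x)\}$ is covered by $A^c$, by $A\cap\{\xi_j\ne0\}$, and by the part of $A\cap\{\xi_j=0\}$ on which a later digit vanishes. Use (25) on the first set, (24) on the second, and $K_n\le1$ on the third. This gives

$$\mathbb E\bigl[K_n(x-X)1_{\{Y=f(x)\}}\bigr]\le3\pi\varepsilon_j^2v.$$

By Markov's inequality, outside an event of probability $3\varepsilon_j^{1/2}$,

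$$\sum_{i\le n}K_n(x-X_i)1_{\{Y_i=f(x)\}}\le n\pi\varepsilon_j^{3/2}v.$$

The rest of $A\cap\{\xi_j=0\}$ has probability at least $\pi\varepsilon_j/2$. On it, $Y\ne f(x)$ and $K_n(x-X)\ge v$. By Chernoff's bound, outside an event of probability $\exp(-n\pi\varepsilon_j/16)\le e^{-j}$,

$$\sum_{i\le n}K_n(x-X_i)\ge n\pi\varepsilon_jv/4.$$

The exceptional probabilities are summable in $j$. So almost surely $m_{n(x_j)}(\{f(x)\}|x)\le4\varepsilon_j^{1/2}$ for all large $j$. Since $n(x_j)\to\infty$, (7) follows. □

**PROOF OF THEOREM 2.** When (4) fails, the sections $p\mapsto k(s+p^2)$ can have very different widths. We exploit this as follows. Fix an integer $L\ge1$. We claim that there are $0<p_1<\dots<p_L$, a $\gamma>0$ and $s_1,\dots,s_L>\gamma$ such that the numbers $v_r=k(s_r+p_r^2+\gamma)$ are positive and

$$k(s_r-\gamma)\le2v_r,\qquad k\bigl(s_r+(p_{r'}-p_r)^2-\gamma\bigr)\le v_r/L\quad\text{for }r'>r. \tag{26}$$

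Suppose first that for every $t>0$ there is an $s\ge0$ with $k(s+t)>k(s)/2$. Put $\gamma=\frac12$ and $p_1=1$. Given $p_r$, choose $s$ with $k(s+p_r^2+2)>k(s)/2$, and let $s_r=s+1$. This gives $v_r>0$ and the first inequality in (26). The second holds once $p_{r+1}$ is large enough, because $k(\infty)=0$.

In the remaining case the upper bound in (4) holds for some $t_0$, so the lower bound fails for every $\theta>0$. Consequently, for every $t>0$,

$$\inf\{k(s+t)/k(s):\ k(s)>0\}=0,$$

since a positive infimum could be iterated to give that lower bound. We now proceed downward from $p_{L+1}=1$. Given $p_{r+1}$, take $0<t\le p_{r+1}^2/12$ with $k(t)>\frac12$, and then $s$ with $k(s+t)<k(s)/(2L)$. Necessarily $s>0$ and $k(s)>0$. Let $s_r$ be a continuity point of $k$ in $(\max(0,s-t),s)$. Choose positive numbers $p_r\le p_{r+1}/2$ and $\gamma_r<\min(s_r,t)$ so small that

$$k(s_r-\gamma_r)\le2k(s_r+p_r^2+\gamma_r).$$

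With $\gamma=\min_r\gamma_r$, we have $v_r>0$ and the first inequality in (26). For $r'>r$ we have $(p_{r'}-p_r)^2\ge3t$, and therefore

$$k\bigl(s_r+(p_{r'}-p_r)^2-\gamma\bigr)\le k(s+t)\le\frac{k(s_r-\gamma)}{2L}\le\frac{v_r}L.$$

This proves the claim.

Put $v=\min_rv_r$ and fix an integer $N\ge1/v$. For $1\le i\le NL$ let $r(i)=\lceil i/N\rceil$. With large integers $\Lambda$ and $n$, set $n_i=n\Lambda^i$ and

$$x_i=\Bigl(\frac{p_{r(i)}}{\ln(n+1)},\ \sqrt{s_{r(i)}}\;n_i^{-1/d},\ 0,\dots,0\Bigr).$$

Write $r=r(i)$ and $r'=r(j)$. As $n\to\infty$,

$$|x_i|_{n_i}^2\to p_r^2+s_r,\qquad|x_i-x_j|_{n_i}^2\to(p_r-p_{r'})^2+\bigl(\sqrt{s_r}-\sqrt{s_{r'}}\,\Lambda^{(i-j)/d}\bigr)^2.$$

Choose $s^*$ with $k(s^*)\le v/L$. Fix $\Lambda$ so large that the last square exceeds $s_r-\gamma$ whenever $j>i$, and exceeds $s^*$ whenever $j<i$. For all large $n$ there is then a $\delta>0$ such that, for $|u|\le\delta$, we have $K_{n_i}(x_i+u)\ge v_r$ and, by (26),

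$$K_{n_i}(x_i-x_j+u)\le\begin{cases}v/L,&j<i,\\ 1,&j=i,\\ 2v_r,&j>i,\ r'=r,\\ v_r/L,&r'>r.\end{cases}$$

The average of these bounds over $j$ is at most $5v_r/L$. The $x_i$ are distinct and nonzero, they tend to zero as $n\to\infty$, and $v$ does not depend on $n$. So (24) holds with $\eta=5/L$, $n(x_i)=n_i$ and $v(x_i)=v_{r(i)}$. As $L$ is arbitrary, Lemma 10 applies. □

**PROOF OF THEOREM 3.** Suppose that (8) is a finite union of chains. The proof of Theorem 1 used (3) only through (9) and (10). It is enough to establish these two statements for the indices belonging to a single chain. Any finite set of such indices can be ordered so that the vectors in (8) decrease. In that order,

$$|u|_i\le2|u|_j\quad\text{for }i\le j.$$

Lemma 7 holds for diagonal norms in any order, provided they all dominate a diagonal norm $|\cdot|_0$. Indeed, the $e_i$ in its proof then coincide, so that only the term $r=0$ occurs and (15) is not needed.

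In the proof of Lemma 8, select the points in the order just described, and define $i_0$ with $2T$ in place of $T$. For the indices $i>i_0$, apply Lemma 7 with $\frac12|\cdot|_{i_0+1}$ as the smallest norm. For $i\le i_0$ we have $|q|_i\le4T$, and the argument continues with $4T$ in place of $T$. Thus (16) holds for diagonal $|\cdot|_0$, with a larger constant. Now (9) and (10) follow as before.

Conversely, suppose that (8) is not a finite union of chains. By Dilworth's (1950) theorem it contains arbitrarily large sets of pairwise incomparable vectors. This remains true if we keep only the indices $n\ge l$. Enumerate such a set. Colour each pair of its elements by two coordinates $(\alpha,\alpha')$ such that the later vector is strictly larger in $\alpha$ and strictly smaller in $\alpha'$. Apply Ramsey's theorem and thin out the resulting sequence. For any $N$ and $\Lambda>2$ we obtain coordinates $\alpha,\alpha'$ and indices $n_1,\dots,n_N\ge l$ with

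$$h_{n_{i+1}\alpha}\ge\Lambda h_{n_i\alpha},\qquad h_{n_{i+1}\alpha'}\le h_{n_i\alpha'}/\Lambda.$$

Let $x_i$ have the entries $h_{n_i\alpha}$ and $h_{n_i\alpha'}$ in these two coordinates, and zeros elsewhere. Then $|x_i|_{n_i}^2=2$, while $|x_i-x_j|_{n_i}\ge\Lambda-1$ for $j\ne i$. So (24) holds for small $\delta$, with $v(x_i)=k(3)$ and

$$\eta=\bigl(N^{-1}+k((\Lambda-2)^2)\bigr)/k(3).$$

This number can be made arbitrarily small, and $|x_i|\le\rho$ once $l$ is large. Lemma 10 gives (7). □

**REMARK.** For nondiagonal matrices it is not enough that (3) hold up to a fixed factor. Take $d=2$, $k(s)=e^{-s}$, $a_n=1/\ln(n+1)$, $b_n=n^{-1/2}$ and

$$|u|_n^2=(u_1/a_n)^2+(u_2/b_n-u_1/a_n)^2.$$

These norms are uniformly equivalent to those of Theorem 2. Let $n_i=n\Lambda^i$ and $x_i=(pa_n,2pb_{n_i})$ for $1\le i\le N$. Let $n\to\infty$ and then $\Lambda\to\infty$. The quantity $|x_i|_{n_i}^2$ tends to $2p^2$, while $|x_i-x_j|_{n_i}^2$ tends to $4p^2$ for $j>i$ and to infinity for $j<i$. Choosing first $p$ and then $N$ large, we see that Lemma 10 applies. So a fixed correlation in the Gaussian kernel can destroy the convergence.
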